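# How Much Do Extra Change Points Help? Sharp Error Exponents for Overfitting in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boldea, Drepper and Gan (2018) show that least squares with too many change points still finds all the true ones in a short panel, and they suggest overfitting as a safeguard. This paper determines what the safeguard is worth in a Gaussian version of their model. The probability of missing a true change point decays as $\exp(-\mathcal E N\Delta^2/2)$, where $\Delta$ is the smallest standardized change. For long regimes we find $\mathcal E$ exactly for every number of extra change points. Its values are $1/4$, $0.172$, $0.255$, $0.257$, $1/3,\ldots$, and they stay below $1/2$. One extra change point makes a miss exponentially more likely as soon as all regimes have at least four periods. Adding change points to the number chosen by the information criterion leaves $\mathcal E=1/2$, unless nearly every date is used. We then characterize, for long regimes, the exponents that any method can guarantee if it reports at most $s$ spurious dates in the limit. With one true change point the best exponent is $(s+2)/4$. For large $s$, adapting to any number of change points up to $M$ costs an explicit factor $\log M+O(1)$.

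## 1 Introduction

Estimated change points are rarely the final product of a panel study. They serve to cut the sample into stable sub-samples, on which the slopes are then estimated. A spurious date costs some precision. A missed date leaves two regimes in one sub-sample and in general biases the slope estimator there. A cautious researcher will therefore report more dates than the data seem to require. We calculate how much protection these dates give when they are chosen by ordinary least squares (OLS), and how much they give when they are chosen in the best possible way.

Our starting point is Boldea, Drepper and Gan (2018), henceforth BDG. They consider $N\to\infty$ individuals over a fixed number $T$ of periods and leave the individual effects in the error term. They prove that OLS, combined with an information criterion, recovers the change points of the pseudo-true slopes. Their Theorem 1(iii) adds that a fit with too many change points contains all the true ones with probability tending to one. At the end of their Section 3, they advise researchers who are concerned about model selection to fit more change points than the criterion selects.

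Least-squares segmentation has been studied by Yao and Au (1989), Bai and Perron (1998) and Wang, Yu and Rinaldo (2020), among others, and exact dating in panels by Bai (2010) and Qian and Su (2016). Harchaoui and Lévy-Leduc (2010) and Lin et al. (2017) show that an oversized set of Lasso dates has an element near each true date. Verzelen et al. (2023) obtain optimal localization rates for multiple change points, up to constants.

Exact exponents are available for a single change point. Korostelev (1997) and Puhalskii and Spokoiny (1998) study minimax large deviation risks. Reale, Price and Robertson (2027) determine how much of the classical exponent, which is $1/4$ in our units, survives when an unknown subset of many series changes. We know of no exact exponent for an overfitted segmentation, or for a list of dates that must cover an unknown number of change points.

Our first contribution is the exact exponent of overfitted OLS, under Gaussian errors and in the limit of long regimes. The exponent is not monotone. It falls from $1/4$ to $3-2\sqrt2$ with the first extra change point, and then rises towards $1/2$. The information criterion itself has exponent $1/2$. Thus any fixed amount of overfitting, short of using every date, is less safe in the limit than the criterion it is meant to correct. Overfitting relative to the selected number neither helps nor hurts.

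Our second contribution is a lower bound for all methods that report at most $s$ spurious dates in the limit, together with a method that attains it for long regimes. The best exponent grows linearly in $s$. However, guarantees for different numbers of true change points draw on the same $s$ dates, and we find this trade-off exactly.

Two ideas are borrowed. The lower bounds use the classical change of measure of Bahadur (1960). The reduction to counting the alternatives near a point comes from list decoding (Elias 1957; Forney 1968), and the resulting method resembles the likelihood-based confidence sets of Siegmund (1988). The logarithmic cost of adaptation has an analogue in best-arm identification (Carpentier and Locatelli 2016).

Section 2 studies OLS, and Section 3 the optimal use of spare dates. Section 4 extends the results on fixed overfitting to random regressors and non-Gaussian errors. Section 5 concludes. The proofs are in Appendix A.

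**Notation:** A path is a sequence $\nu=(\nu_1,\ldots,\nu_T)$ in $\mathbb R^p$, with $\|\nu\|^2=\sum_t\|\nu_t\|^2$. The date $t\in\{1,\ldots,T-1\}$ separates period $t$ from period $t+1$. The change points of $\nu$ are $B(\nu)=\{t:\nu_t\ne\nu_{t+1}\}$, and they divide the periods into regimes. The smallest change is $\Delta(\nu)=\min_{t\in B(\nu)}\|\nu_{t+1}-\nu_t\|$. An arbitrary set $L$ of dates divides the periods into segments, and
$$S(Y,L)=\min\{\|Y-\nu\|^2:B(\nu)\subseteq L\}.$$
Finally, $x_+=\max(x,0)$.

## 2 Least Squares with Extra Change Points

The model is
$$y_{it}=\mathbf x_{it}'\boldsymbol\beta_t+c_{it}+\epsilon_{it},\qquad i=1,\ldots,N,\quad t=1,\ldots,T,$$
with $p$ regressors and unobserved individual effects $c_{it}$. Let $\mathbf X_t$ and $\mathbf c_t$ stack the regressors and effects of period $t$. Sections 2 and 3 use the following Gaussian version of the BDG setting, in which the effects are parameters.

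**Assumption A1.** (i) $\mathbf X_t$ and $\mathbf c_t$ are nonrandom, and $N^{-1}\|\mathbf c_t\|^2$ converges. (ii) $N^{-1}\mathbf X_t'\mathbf X_t=\mathbf Q$ is positive definite and $N^{-1}\mathbf X_t'\mathbf c_t=\mathbf a_t$, where $\mathbf Q$ and $\mathbf a_t$ do not depend on $N$. (iii) The $\epsilon_{it}$ are independent $\mathcal N(0,\sigma^2)$.

The pseudo-true slopes are $\boldsymbol\gamma_t=\boldsymbol\beta_t+\mathbf Q^{-1}\mathbf a_t$. Let $\hat{\boldsymbol\gamma}_t$ be the OLS estimator from period $t$ alone, and put $\mu_t=\mathbf Q^{1/2}\boldsymbol\gamma_t/\sigma$ and $Y_t=\mathbf Q^{1/2}\hat{\boldsymbol\gamma}_t/\sigma$. Then
$$Y\sim\mathcal N(\mu,N^{-1}\mathbf I).$$
We hold fixed $\sigma$, the regressors, and the part of $\mathbf c_t$ orthogonal to $\mathbf X_t$, and write $P_\mu$ for the law of the panel. Every path $\mu$ is possible. The period-by-period residuals are independent of $Y$, and their law does not depend on $\mu$.

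Let $W$ be the sum of these squared residuals. Pooled OLS with change points $L$ has sum of squared residuals $W+N\sigma^2S(Y,L)$. The BDG estimator $\hat B_m$ with $m$ change points therefore minimizes $S(Y,L)$ over $|L|=m$. For $m>T-1$ we set $\hat B_m=\hat B_{T-1}$. Their estimator $\hat m$ minimizes
$$IC(m)=\log\frac{W+N\sigma^2S(Y,\hat B_m)}{NT}+\{3m+(m+1)p\}\,\ell_N,\qquad 0\le m\le T-1,$$
where $\ell_N\to0$ and $N\ell_N\to\infty$. This includes BIC and HQIC.

A *rule* $\hat L$ assigns a set of dates to the panel, for each $N$. Its *exponent* at a nonconstant path $\mu$ is
$$\mathcal E_\mu(\hat L)=\liminf_{N\to\infty}\ -\frac{2}{N\Delta(\mu)^2}\log P_\mu\{B(\mu)\not\subseteq\hat L\}.$$
Doubling the exponent has the same effect, to first order, as doubling the number of individuals.

Define the constants $\rho_s$ as follows.

| Extra change points $s$ | $0$ | $1$ | $2$ | $3$ | $s\ge4$ |
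|---|---|---|---|---|---|
| $\rho_s$ | $\frac14$ | $3-2\sqrt2$ | $\frac{2}{5+2\sqrt2}$ | $\frac32(3-2\sqrt2)$ | $\frac{\lfloor s/2\rfloor}{2\lfloor s/2\rfloor+2}$ |
| Value | $0.250$ | $0.172$ | $0.255$ | $0.257$ | $\frac13,\frac13,\frac38,\frac38,\ldots$ |

They come from a deterministic inequality, which allows regimes of any length.

**Lemma 1.** *Let $\mu$ have $k\ge1$ change points and let $Y$ be any path. Suppose that some minimizer of $S(Y,L)$ over $|L|=k+s$ does not contain $B(\mu)$.*

*(i) If $s\ge1$, then $\|Y-\mu\|^2\ge\rho_s\Delta(\mu)^2$.*

*(ii) If $s=0$ and all regimes of $\mu$ have at least $D\ge2$ periods, then $\|Y-\mu\|^2\ge\Delta(\mu)^2/(2u+2\sqrt u)$, where $u=1+1/D$.*

**Theorem 1.** *Let A1 hold. Let $\mu$ have $k\ge1$ change points, let $D$ be the length of its shortest regime, and let $k+s\le T-2$.*

*(i) If $s\ge1$, then $\rho_s\le\mathcal E_\mu(\hat B_{k+s})<1/2$.*

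*(ii) For every $s\ge0$ there is a constant $C_s$, depending only on $s$, such that $|\mathcal E_\mu(\hat B_{k+s})-\rho_s|\le C_s/D$ whenever $D\ge C_s$.*

*(iii) If $D\ge4$, then $\mathcal E_\mu(\hat B_{k+1})<1/5<\mathcal E_\mu(\hat B_k)$.*

*The upper bounds also hold with $\limsup$ in the definition of $\mathcal E_\mu$.*

Part (ii) shows that the constants of Lemma 1(i) are sharp, whatever the number and sizes of the true changes. Part (iii) shows that the first extra change point is harmful even in short panels. For long regimes, it takes about 46% more individuals to make up the loss.

The reason can be seen in a step from $0$ to $1$ between two long regimes. With the correct number of change points, the cheapest miss moves one observation next to the step halfway across it, at a squared distance of $1/4$. Now allow one more change point and consider
$$Y=(0,\ldots,0,\ a,\ 1-a,\ 1,\ldots,1).$$
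OLS treats the two middle periods as a transitional regime, and so skips the true date, once $(1-2a)^2/2<a^2$. This happens at $a\approx0.293$, a squared distance of only $0.172$. With more change points, the noise must also give the remaining dates something to fit. An isolated outlier occupies two dates, which explains the term $\lfloor s/2\rfloor$.

We turn to overfitting relative to $\hat m$. Say that a rule *has $s$ spare dates* if, for every path $\nu$,
$$P_\nu\{B(\nu)\subseteq\hat L\ \text{ and }\ |\hat L\setminus B(\nu)|\le s\}\to1.$$
A rule with no spare dates is a consistent estimator of the set of change points.

**Theorem 2.** *Let A1 hold, and let $\mu$ have $k\ge1$ change points.*

*(i) For every $s\ge0$, the rule $\hat B_{\hat m+s}$ has $s$ spare dates. If $k+s\le T-3$, then $\mathcal E_\mu(\hat B_{\hat m+s})=1/2$.*

*(ii) Every rule with no spare dates has $\mathcal E_\mu\le1/2$. If $k<m\le T-2$, the same bound holds for every rule that is consistent at all paths with $m$ change points.*

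*(iii) If all regimes of $\mu$ have at least $h+1$ periods, the rule that reports all dates within distance $h$ of $\hat B_{\hat m}$ has $\mathcal E_\mu\ge(h+1)/2$.*

By part (ii), the ceiling of $1/2$ in Theorem 1 is not special to least squares. It applies to any method that is prepared to spend all $m$ dates on true changes. Part (iii) shows that the ceiling can be passed by dates that are kept spare. That rule, however, uses up to $2h$ of them for each true change point. The next section finds what a fixed number can do.

## 3 Optimal Rules and Their Exponents

Fix $M\ge1$ and a nonzero vector $\boldsymbol\theta=(\theta_1,\ldots,\theta_M)$ of nonnegative numbers. A rule *guarantees $\boldsymbol\theta$ at spacing $D$* if $\mathcal E_\mu\ge\theta_k$ for every $k\le M$ and every $\mu$ with $k$ change points and regimes of at least $D$ periods. Setting $\theta_k=0$ drops the requirement for $k$ change points. We ask how many spare dates such a guarantee takes.

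For $\lambda\ge0$, let $\phi_0(\lambda)=0$ and $\phi_h(\lambda)=\frac{h+1}{4}(1-\lambda/h)_+^2$ for $h\ge1$. For integers $d\ge1$ and $n\ge0$, and for $\theta>0$, define
$$\psi_d(n)=\min_{\lambda\ge0}\ \min_{h_1+\cdots+h_{2d}=n}\Big\{\lambda+\sum_{l=1}^{2d}\phi_{h_l}(\lambda)\Big\},\qquad H_d(\theta)=\max\{n:\psi_d(n)<\theta\},$$
where the $h_l$ are nonnegative integers. Informally, $\psi_d(n)$ is the least squared noise that makes $n$ additional dates plausible on the $2d$ sides of $d$ unit changes. Finally, let
$$K(\boldsymbol\theta)=\max\Big\{2\sum_{j=1}^{r-1}d_j\big(\lceil\theta_{k_j}\rceil-1\big)+H_{d_r}(\theta_{k_r})\Big\}.\tag{1}$$
The maximum is over $r\ge1$ and chains $0=k_0<k_1<\cdots<k_r\le M$ with all $\theta_{k_j}>0$, and $d_j=k_j-k_{j-1}$.

To describe the optimal rule, let $\mathcal C(\nu;\boldsymbol\theta)$ be the set of *candidates* near a path $\nu$. These are the paths $\mu$ with $k\in\{1,\ldots,M\}$ change points and regimes of at least $D$ periods that satisfy
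$$\|\nu-\mu\|^2<\theta_k\Delta(\mu)^2.$$
The rule adds the change points of the candidates to the BDG estimate:
$$\hat L_{\boldsymbol\theta}=\hat B_{\hat m}\ \cup\ \bigcup\big\{B(\mu):\mu\in\mathcal C(Y;\boldsymbol\theta),\ \sigma\Delta(\mu)\ge N^{-1/4}\big\}.$$
The definition of a candidate is scale invariant. The rule can therefore be computed from $\sigma Y$ and $W$, without knowing $\sigma$, the effects or the sizes of the changes.

**Theorem 3.** *Let A1 hold and write $K=K(\boldsymbol\theta)$.*

*(i) Let $D\ge1$ and $T\ge(M+1)(D+2K+2)$. If a rule with $s$ spare dates guarantees $\boldsymbol\theta$ at spacing $D$, then $s\ge K$.*

*(ii) For every $\eta\in(0,1)$ there is a $D_0$, not depending on $T$, such that for all $D\ge D_0$ the rule $\hat L_{(1-\eta)\boldsymbol\theta}$ has $K$ spare dates and guarantees $(1-\eta)\boldsymbol\theta$ at spacing $D$.*

In part (ii), the spacing restricts only the paths at which the new exponents are guaranteed. At every path, including those with one-period regimes, the rule contains $\hat B_{\hat m}$ and has at most $K$ spurious dates in the limit.

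In view of Theorem 3, call $\boldsymbol\theta$ *attainable with $s$ spare dates* if $K(\boldsymbol\theta)\le s$. Attainability is thus understood in the limit of long regimes.

**Corollary 1.** *(i) If a guarantee is required only for $k$ change points, the largest attainable exponent is $\psi_k(s+1)$. It equals $(s+2)/4$ for $k=1$, and it is $s(2k-1)/(4k^2)+O(1)$ in general.*

*(ii) With one spare date, the exponent $3/4$ is attainable for all $k\le M$ at once, and no larger exponent is attainable for any $k$.*

*(iii) Let $\varepsilon_{s,M}$ be the supremum of the $\varepsilon$ for which $\theta_k=\varepsilon\psi_k(s+1)$, $k=1,\ldots,M$, is attainable with $s$ spare dates. Then*
$$\lim_{s\to\infty}\frac1{\varepsilon_{s,M}}=\Lambda_M:=\sum_{k=1}^M\frac{2k-1}{2k^2}+\frac{2M-1}{2M^2}=\log M+O(1).$$

By part (ii), one well-placed spare date is worth more than any fixed number of dates placed by OLS. Part (iii) gives the cost of not knowing the number of change points. The first values are $\Lambda_1=1$, $\Lambda_2=1.25$ and $\Lambda_3\approx1.43$.

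One might expect no such cost, since long regimes make change points easy to count. The difficulty arises when the data show changes of rapidly decreasing sizes. For each $k$, it is then plausible that the $k$ largest changes are real and the rest are noise. Under that hypothesis the $k$th change is the smallest one, and the guarantee $\theta_k$ requires about $\theta_k$ dates on each side of it. A rule must serve all these hypotheses at once, so the requirements add up.

**Implications for modelling.** Under A1 and in large samples, a researcher who fears a missed date gains nothing in the exponent by refitting with more change points than $\hat m$. The additional dates should go next to the estimated ones. Theorem 2(iii) gives a simple version that needs no long regimes. Since sub-sample demeaning discards one-period segments, it amounts to dropping $h$ periods on each side of each estimated change point. These results concern coverage of the true dates. They do not by themselves validate tests carried out after selection.

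## 4 Random Regressors and Non-Gaussian Errors

Because Lemma 1 is deterministic, Theorem 1 extends beyond the Gaussian model when the changes are small.

**Assumption A2.** (i) $y_{it}=\mathbf x_{it}'(\boldsymbol\gamma+\delta_N\boldsymbol\kappa_t)+v_{it}$, where $\delta_N\to0$ and $N\delta_N^2\to\infty$. (ii) The vectors $(\mathbf x_{it},v_{it})_{t\le T}$ are i.i.d. over $i$, with a law that does not depend on $N$, and $E\exp\{\alpha(\|\mathbf x_{it}\|^2+v_{it}^2)\}<\infty$ for some $\alpha>0$. (iii) $E(\mathbf x_{it}v_{it})=0$, and $E(\mathbf x_{it}\mathbf x_{it}')=\mathbf Q$ is positive definite. (iv) $E(\mathbf x_{it}\mathbf x_{iu}'v_{it}v_{iu})=\sigma^2\mathbf Q\,1\{t=u\}+\mathbf G$ for some $\sigma>0$ and some matrix $\mathbf G$.

Here $v_{it}$ is the residual from projecting $c_{it}+\epsilon_{it}$ on the regressors. The matrix $\mathbf G$ allows for the serial correlation caused by omitted fixed effects. The simulation design of BDG with one regressor is Gaussian and exchangeable over time, so it satisfies (ii)–(iv).

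**Theorem 4.** *Under A2, the conclusions of Theorem 1 hold with $\mu_t=\mathbf Q^{1/2}\boldsymbol\kappa_t/\sigma$, and with $N\delta_N^2$ in place of $N$ in the definition of the exponent.*

## 5 Conclusion

We measured the protection that extra change points give in a Gaussian short panel. When regimes are long, overfitted least squares can at most double the exponent of the correctly specified fit, and its first extra change point lowers it. Optimally placed spare dates raise the exponent in proportion to their number, subject to the exact budget (1).

Our comparisons are between exponents, and we have not determined the sample sizes at which they take effect. The optimal exponents for a given short spacing, and for general serial dependence, also remain open.

## Appendix A

Write $\xi=Y-\mu$, and let $z_I$ be the norm of the restriction of $\xi$ to a set $I$ of periods. We call $z_I^2$ the energy of $I$. Merging two adjacent segments $I,I'$ raises $S(Y,\cdot)$ by
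$$\frac{\|\bar Y_I-\bar Y_{I'}\|^2}{1/|I|+1/|I'|},\tag{2}$$
where bars denote averages. Merging segments that lie in one regime of $\mu$ raises $S$ by at most their total energy, because the merged segment can be fitted by the true level.

**Proof of Lemma 1.** Rescale so that $\Delta(\mu)=1$. Let $L$ be the minimizer, $B=B(\mu)$ and $R=L\cup B$. Call the dates in $R\setminus B$ spurious. Note that $S(Y,L)\le S(Y,L')$ whenever $|L'|\le k+s$.

**Case 1. Exactly one date $\tau$ is missed.** There are $s+1$ spurious dates. Let $I,I'$ be the segments of $R$ that meet at $\tau$, and let $w^2$ be the cost (2) of merging them. The triangle inequality gives
$$1\le\frac{z_I}{\sqrt{|I|}}+\frac{z_{I'}}{\sqrt{|I'|}}+w\sqrt{\frac1{|I|}+\frac1{|I'|}}.\tag{3}$$
Since $L=R\setminus\{\tau\}$ is optimal, deleting a spurious date from $R$ costs at least $w^2$. Hence any two adjacent segments in the same regime have total energy at least $w^2$.

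A regime with $n$ spurious dates contains $\lceil n/2\rceil$ disjoint pairs of adjacent segments. Consider the regime that ends with $I$. If its $n$ is even, the pairs can be chosen to avoid $I$, and we put $a=z_I$. If its $n$ is odd, one pair contains $I$, and we put $a=\max(z_I,w)$. In both cases the regime has energy at least $a^2+\lfloor n/2\rfloor w^2$.

Define $b$ from $I'$ in the same way, and let $j\in\{0,1,2\}$ count how many of these two regimes have odd $n$. Summing over all regimes, we obtain an integer $q\ge0$ with
$$\|\xi\|^2\ge a^2+b^2+qw^2,\qquad 1\le a+b+\sqrt2\,w,\qquad 2q\ge s+1-j,\tag{4}$$
and at least $j$ of the numbers $a,b$ are at least $w$.

If $q\ge1$, the Cauchy–Schwarz inequality gives $\|\xi\|^2\ge q/(2q+2)$. For $s\ge4$ we have $q\ge\lfloor s/2\rfloor$, which proves the claim. The same bound suffices if $s\le3$ and $q\ge2$, or if $s\le1$ and $q=1$. Four possibilities remain, and in each we finish with Cauchy–Schwarz.

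- If $(s,q)=(3,1)$, then $j=2$, so $1\le\frac{2+\sqrt2}{3}(a+b+w)$. Hence $\|\xi\|^2\ge3/(2+\sqrt2)^2=\rho_3$.
- If $(s,q)=(2,1)$, then $j\ge1$, say $b\ge w$. So $1\le a+\frac{1+\sqrt2}{2}(b+w)$, and $\|\xi\|^2\ge\rho_2$.
- If $(s,q)=(1,0)$, then $j=2$, so $1\le(1+1/\sqrt2)(a+b)$. Hence $\|\xi\|^2\ge\rho_1$.
- If $(s,q)=(0,0)$, the only spurious date lies in one of the two regimes at $\tau$, say the left one. Then $a\ge w$ and $|I'|\ge D$. By (3), $1\le(1+\sqrt u)a+b/\sqrt D$, so $\|\xi\|^2\ge1/(2u+2\sqrt u)$.

**Case 2. Two missed dates $\tau,\tau'$ are at distance at least two.** The periods $\tau,\tau+1,\tau',\tau'+1$ are distinct. Let $\alpha$ be the average of $\|\xi_t\|$ over them. By convexity,
$$S(Y,L)\ge\tfrac12\|Y_\tau-Y_{\tau+1}\|^2+\tfrac12\|Y_{\tau'}-Y_{\tau'+1}\|^2\ge(1-2\alpha)_+^2.$$
Each of the four periods is at the end of a regime, so it becomes a segment of its own after adding at most one date to $B$. Do this for the $n=\min(s,4)$ periods with the largest $\|\xi_t\|$. Optimality of $L$ gives $S(Y,L)\le\|\xi\|^2-n\alpha^2$. Therefore
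$$\|\xi\|^2\ge(1-2\alpha)_+^2+n\alpha^2\ge\frac n{n+4}.$$
For $s\ge1$ this is $1/5$, $1/3$, $3/7$ or $1/2$, and it exceeds $\rho_s$. For $s=0$, we have $\|\xi\|^2\ge\max\{(1-2\alpha)_+^2,4\alpha^2\}\ge1/4$, which suffices.

**Case 3. The missed dates are exactly $\tau$ and $\tau+1$.** Then $\mu$ has a one-period regime, so only part (i) is at issue. The sum of squared deviations of $\mu_\tau,\mu_{\tau+1},\mu_{\tau+2}$ from their mean is one third of the sum of their squared pairwise distances. It is therefore at least $2/3$.

Suppose $s\in\{1,2\}$, and let $z^2$ be the energy of these three periods. Then $S(Y,L)\ge(\sqrt{2/3}-z)_+^2$. The middle period is a segment of $B$. Isolating $s$ of the other two, the noisier one first, gives $S(Y,L)\le\|\xi\|^2-sz^2/2$. Thus $\|\xi\|^2\ge\frac23\cdot\frac s{s+2}$, which is $2/9$ or $1/3$ and exceeds $\rho_s$.

Suppose $s\ge3$. Let $U$ be the segment of $L$ that contains the three periods, and put $w^2=S(Y,L)-S(Y,R)$. Then $w=\|\Pi Y\|$, where $\Pi$ projects onto the paths that vanish outside $U$, sum to zero, and are constant on the segments of $R$. Since $\|\Pi\mu\|^2\ge2/3$, we have $z_U+w\ge\sqrt{2/3}$.

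Of the $s+2$ spurious dates, at least $s$ do not border $U$. Taking every second one gives $q=\lceil s/2\rceil\ge2$ disjoint pairs of adjacent segments outside $U$, each pair within one regime. Deleting any two of these dates from $R$ costs at least $w^2$. So any two pairs have total energy at least $w^2$, and by averaging, all $q$ pairs have energy at least $qw^2/2$. Hence
$$\|\xi\|^2\ge z_U^2+\frac q2w^2\ge\frac23\cdot\frac q{q+2}\ge\frac q{2q+2}\ge\rho_s.\qquad\square$$

We use the Gaussian tail estimate
$$N^{-1}\log P_\mu(\|\xi\|\ge r)\to-r^2/2,\tag{5}$$
and two further lemmas.

**Lemma 2.** *Let A1 hold. If $P_\nu(A_N)$ is bounded away from zero along a sequence of $N$, then along that sequence $P_\mu(A_N)\ge\exp\{-N\|\nu-\mu\|^2/2-O(\sqrt N)\}$.*

**Proof.** Under $P_\nu$, $\log(dP_\nu/dP_\mu)$ is normal with mean $N\|\nu-\mu\|^2/2$ and variance $N\|\nu-\mu\|^2$. Intersect $A_N$ with the event that this variable exceeds its mean by at most $C\sqrt N$. For large $C$, the $P_\nu$-probability of the intersection is still bounded away from zero. Integrating $dP_\mu/dP_\nu$ over it gives the claim. $\square$

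**Lemma 3.** *Let a path $Y^*$ have exactly $m+1$ change points, and let $g_t$ be the cost of merging its two regimes that meet at $t$. Suppose that $\tau\in B(Y^*)$ and $g_\tau<g_t$ for all other $t\in B(Y^*)$. Then for all $Y$ near $Y^*$, every minimizer of $S(Y,L)$ over $|L|=m$ omits $\tau$.*

**Proof.** The set $B(Y^*)\setminus\{\tau\}$ achieves the value $g_\tau$. Take any $L\ni\tau$ of size $m$. In each of the $m+2$ regimes of $Y^*$, choose a period at which the residual from $L$ is smallest in norm. Since $L$ has $m+1$ segments, two consecutive chosen periods lie in the same segment and have the same fitted value. Their regimes meet at a date $t\ne\tau$. Using this fitted value throughout both regimes does not increase the residuals, so $S(Y^*,L)\ge g_t>g_\tau$. The strict inequality persists near $Y^*$. $\square$

**Proof of Theorem 1.** The lower bounds follow from Lemma 1 and (5). For $s=0$, note that $1/(2u+2\sqrt u)\ge1/4-1/(4D)$, and that $1/(2u+2\sqrt u)>0.21$ when $D\ge4$.

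For the upper bounds it suffices to construct a path $Y^*$ as in Lemma 3, with $m=k+s$ and $\tau\in B(\mu)$. The date $\tau$ is then omitted with $P_{Y^*}$-probability tending to one. Lemma 2 bounds the exponent, and its $\limsup$ version, by $\|Y^*-\mu\|^2/\Delta(\mu)^2$. Rescale so that $\Delta(\mu)=1$, and choose $\tau$ such that $e=\mu_{\tau+1}-\mu_\tau$ has norm one.

**Part (i).** Let $\nu^\circ$ be $\mu$ with both $\mu_\tau$ and $\mu_{\tau+1}$ replaced by their average. Then $\|\nu^\circ-\mu\|^2=1/2$ and $\tau\notin B(\nu^\circ)$.

Since $k+1\le m\le T-2$, there is a set $F$ of $m$ dates that omits $\tau$, contains $B(\mu)\setminus\{\tau\}$, and contains those of $\tau\pm1$ that are dates. Let $\zeta$ be a scalar path with $\zeta_\tau=\zeta_{\tau+1}=0$, unit steps at the dates of $F$, and no other steps. For small $\eta>0$ put
$$Y^*=\nu^\circ+\eta(\mu-\nu^\circ)+2\eta\zeta e.$$
This path has a change of size $\eta$ at $\tau$, changes of size at least $3\eta/2$ on $F$, and no others. Hence $g_\tau=\eta^2/2$ is the strictly smallest merging cost. Also $\|Y^*-\mu\|^2=(1-\eta)^2/2+O(\eta^2)<1/2$.

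**Part (ii).** Let $s\ge1$ and $q=\lfloor s/2\rfloor$. Choose

- $a=b=w=1/(2+\sqrt2)$ if $s\in\{1,3\}$;
- $a=\rho_2$ and $b=w=(1+\sqrt2)\rho_2/2$ if $s=2$;
- $a=b=q/(2q+2)$ and $w=1/\{\sqrt2(q+1)\}$ if $s\ge4$.

In all cases $a+b+\sqrt2w=1$, $a^2+b^2+qw^2=\rho_s$, $b\ge w$ and $a+w\ge\sqrt2w$. For odd $s$, also $a\ge w$.

Define a scalar path by $\zeta_\tau=a$, $\zeta_{\tau+1}=-b$, $\zeta_t=-w$ at $q$ further periods of the regime ending at $\tau$, and $\zeta_t=0$ elsewhere. If $s$ is even, one of the $q$ periods is $\tau-1$. Place the remaining ones so that they are isolated from the other nonzero entries and from the start of the regime. This can be done so that every stretch of zeros in the two regimes has at least $n=\lfloor D/(q+1)\rfloor-1$ periods.

Put $Y^*=\mu+(1+1/n)\zeta e$. If $D$ is large in terms of $s$, then $(1+1/n)(a+b)<1$. So $Y^*$ has exactly $k+s+1$ change points and $g_\tau<w^2$. The other merging costs are all at least $w^2$:

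- Merging a single period with a stretch of zeros costs at least $(1+1/n)^2w^2n/(n+1)$.
- For even $s$, merging periods $\tau-1$ and $\tau$ costs at least $(a+w)^2/2$.
- Merging across another true change point costs at least $1/2$.

Thus Lemma 3 applies, and $\|Y^*-\mu\|^2=(1+1/n)^2\rho_s$. For $s=0$ the same argument works with $w=1/2$, $n=D-1$ and the single nonzero entry $\zeta_{\tau+1}=-1/2$.

**Part (iii).** Obtain $Y^*$ by adding $5e/16$ to $\mu_\tau$ and subtracting it from $\mu_{\tau+1}$. Then $g_\tau=72/1024$. The costs at $\tau\pm1$ are at least $(5/16)^2(3/4)=75/1024$, and the others are at least $1/2$. Finally, $\|Y^*-\mu\|^2=25/128<1/5$. $\square$

**Proof of Theorem 2.**

**Step 1. Lower bounds on the exponents.** Since $S(Y,\hat B_{T-1})=0$, the inequality $IC(\hat m)\le IC(T-1)$ gives
$$S(Y,\hat B_{\hat m+s})\le S(Y,\hat B_{\hat m})\le\big(e^{(p+3)T\ell_N}-1\big)\frac{W}{N\sigma^2}.\tag{6}$$
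We have $W\le2\sum c_{it}^2+2\sum\epsilon_{it}^2$. So for every $A$ there is a $C$ with $P_\mu(W>CN)\le e^{-AN}$. On the event $W\le CN$, the right side of (6) is $o(1)$.

Suppose that all regimes have at least $h+1$ periods, and that a set $L$ has no date within distance $h$ of some $\tau\in B(\mu)$. Then the periods $\tau-h,\ldots,\tau+h+1$ lie in one segment, so
$$S(Y,L)^{1/2}\ge S(\mu,L)^{1/2}-\|\xi\|\ge\Delta(\mu)\sqrt{(h+1)/2}-\|\xi\|.$$
Together with (5) and (6), this proves part (iii). With $h=0$, it proves $\mathcal E_\mu(\hat B_{\hat m+s})\ge1/2$.

**Step 2. Spare dates.** Take any path $\nu$, with $k'\ge0$ change points. By Step 1, $\hat B_{\hat m}$ and $\hat B_{\hat m+s}$ contain $B(\nu)$ with $P_\nu$-probability tending to one. Moreover $S(Y,\hat B_{k'})\le\|Y-\nu\|^2=O_p(1/N)$, and $W/N$ is bounded away from zero in probability. So $IC(m)-IC(k')\ge\ell_N-O_p(1/N)$ for all $m>k'$. Hence $P_\nu(\hat m=k')\to1$, and $\hat B_{\hat m+s}$ has $s$ spare dates.

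**Step 3. The upper bound in part (i).** Let $\nu^\circ$ be as in the proof of Theorem 1(i). It has $k'\le k+1$ change points. With $P_{\nu^\circ}$-probability tending to one, the rule minimizes $S(Y,L)$ over the sets $L\supseteq B(\nu^\circ)$ of size $k'+s$. For these sets $S(Y,L)=N^{-1}S(Z,L)$, where $Z=\sqrt N(Y-\nu^\circ)$ is standard normal.

Since $k'+s\le T-2$, one such set $L_0$ omits $\tau$. It is the unique minimizer whenever $Z$ is close to a fixed path whose change points are exactly $L_0$. This event has a fixed positive probability, so Lemma 2 gives $\mathcal E_\mu\le1/2$.

**Step 4. Part (ii).** A rule with no spare dates omits $\tau$ with $P_{\nu^\circ}$-probability tending to one, and Lemma 2 applies. For the second claim, take $F$ and $\zeta$ from the proof of Theorem 1(i). For small $\eta>0$, the path $\nu^\circ+\eta\zeta e$ has exactly the $m$ change points $F$. A rule that is consistent there omits $\tau$ with probability tending to one. Apply Lemma 2 and let $\eta\to0$. $\square$

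Theorem 3 reduces to counting the set
$$\mathcal F(\nu;\boldsymbol\theta)=\bigcup_{\mu\in\mathcal C(\nu;\boldsymbol\theta)}B(\mu)\setminus B(\nu).$$
We first compare the change points of two nearby paths.

**Lemma 4.** *Let $\mu$ and $\mu'$ have regimes of at least $D\ge4$ periods, let $n=\lfloor D/4\rfloor$, and let $\|\mu-\mu'\|\le\varepsilon$. Suppose that $\mu$ has a change of size $J>4\varepsilon/\sqrt n$ at $\tau$. Then $\mu'$ has exactly one change point $\tau'$ with $|\tau'-\tau|<n$, called the partner of $\tau$. The levels of $\mu'$ before and after $\tau'$ are within $\varepsilon/\sqrt n$ of those of $\mu$ before and after $\tau$, and*
$$|\tau'-\tau|\le\varepsilon^2/(J-\varepsilon/\sqrt n)^2.\tag{7}$$

**Proof.** If there were no such $\tau'$, then $\mu'$ would be constant on $(\tau-n,\tau+n]$, giving the contradiction $\varepsilon^2\ge nJ^2/2$. Uniqueness follows from the spacing. Both paths are at their earlier levels on $(\tau-2n,\tau-n]$ and at their later levels on $(\tau+n,\tau+2n]$, which gives the bound on the levels. Between $\tau$ and $\tau'$ the paths differ by at least $J-\varepsilon/\sqrt n$, which gives (7). $\square$

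**Lemma 5.** *Write $K=K(\boldsymbol\theta)$.*

*(i) If $T\ge(M+1)(D+2K+2)$, there is a path $\nu$ with $|\mathcal F(\nu;\boldsymbol\theta)|\ge K$.*

*(ii) For every $\eta\in(0,1)$ and all sufficiently large $D$, we have $|\mathcal F(\nu;(1-\eta)\boldsymbol\theta)|\le K$ for all $T$ and all $\nu$.*

**Proof. Part (i).** It suffices to use scalar paths. Take a maximizing chain in (1), and take $\lambda,h_1,\ldots,h_{2d_r}$ with
$$\sum_lh_l=H_{d_r}(\theta_{k_r}),\qquad\lambda+\sum_l\phi_{h_l}(\lambda)<\theta_{k_r}.$$
Choose $k_r$ dates that divide the sample into regimes of at least $D+2K+2$ periods, and split them into groups of sizes $d_1,\ldots,d_r$. Let $\bar\mu$ rise by $A^{r-j}$ at each date of group $j$, where $A$ is large.

Assign the $h_l$ to the $2d_r$ sides of the dates in group $r$. On a side with $h\ge1$, move the $h+1$ values nearest to the date towards the level on the other side, by the amount $a=\frac12(1-\lambda/h)_+$. Call the resulting path $\nu$. Then $\|\nu-\bar\mu\|^2=\sum_l\phi_{h_l}(\lambda)$.

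Shifting one change point of $\bar\mu$ by $u\le h$ periods into such a side raises the squared distance from $\nu$ by $u(1-2a)\le\lambda$. The shifted path is therefore a candidate, and $\nu$ does not change at its new date. This gives $H_{d_r}(\theta_{k_r})$ elements of $\mathcal F(\nu;\boldsymbol\theta)$.

For $j<r$, remove from $\bar\mu$ the steps of groups $j+1,\ldots,r$. Then shift one step of group $j$ in either direction by $u$ periods, where $1\le u<\theta_{k_j}$. The resulting path $\mu$ has $k_j$ change points, with
$$\Delta(\mu)=A^{r-j},\qquad\|\nu-\mu\|=\sqrt u\,A^{r-j}+O(A^{r-j-1}).$$
It is a candidate for large $A$. This gives $2d_j(\lceil\theta_{k_j}\rceil-1)$ further elements.

All shifts are at most $K$. Hence the shifted paths have spacing at least $D$, and the dates obtained are distinct and lie outside $B(\nu)$. Their number is $K$.

**Part (ii).** Suppose the claim fails along a sequence $D\to\infty$, with $T$ and $\nu$ depending on $D$. Mark $K+1$ dates of $\mathcal F(\nu;(1-\eta)\boldsymbol\theta)$, and choose for each a candidate that changes there. From now on, only these are called candidates. Passing to a subsequence, we may assume that the number of change points of each candidate does not depend on $D$. Let $k_1<\cdots<k_r$ be the numbers that occur. They form a chain allowed in (1). Put $\Theta=\max_k\theta_k$.

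**Step 1. The candidates are nested.** If two candidates satisfy $\Delta(\mu')\le\Delta(\mu)$, then $\|\mu-\mu'\|\le2\sqrt\Theta\,\Delta(\mu)$. For large $D$, Lemma 4 gives each change point of $\mu$ a partner in $\mu'$ within distance $5\Theta$, with adjacent levels that agree up to $o(\Delta(\mu))$. Different change points have different partners. A change of $\mu'$ that is not a partner has size $o(\Delta(\mu))$, by Lemma 4 with the roles reversed.

It follows that $\Delta(\mu')/\Delta(\mu)\to1$ if two candidates have equally many change points. It also follows that $\Delta(\mu')/\Delta(\mu)\to0$ if $\mu'$ has more change points than $\mu$.

Fix a candidate $\bar\mu$ with $k_r$ change points, and rescale all paths so that $\Delta(\bar\mu)=1$. Let $\mu$ be a candidate with $k_j$ change points. Their partners in $\bar\mu$ have sizes at least $(1-o(1))\Delta(\mu)$, while the other changes of $\bar\mu$ have sizes $o(\Delta(\mu))$. So the partners are the $k_j$ largest changes of $\bar\mu$. Let group $j$ consist of the change points of $\bar\mu$ ranked $k_{j-1}+1,\ldots,k_j$ by size. Every marked date is a partner of a change point of $\bar\mu$, and we count the marked dates group by group.

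**Step 2. Groups $j<r$.** Let $\tau$ belong to group $j$, with size $J$. Since $J\to\infty$ and $\|\nu-\bar\mu\|\le\sqrt\Theta$, we have $\tau\in B(\nu)$, so $\tau$ is not marked.

Candidates with fewer than $k_j$ change points have no partner of $\tau$. Candidates with more than $k_j$ are at distance $o(J)$ from $\bar\mu$, so by (7) their partner is $\tau$ itself. A candidate $\mu$ with exactly $k_j$ change points satisfies
$$\|\mu-\bar\mu\|\le\Big\{\sqrt{(1-\eta)\theta_{k_j}}+o(1)\Big\}\Delta(\mu),$$
so by (7) its partner is at distance less than $\theta_{k_j}$ from $\tau$. Group $j$ therefore accounts for at most $2d_j(\lceil\theta_{k_j}\rceil-1)$ marked dates.

**Step 3. Group $r$.** Only candidates with $k_r$ change points contribute. Let $V=\lceil5\Theta\rceil+1$. For $\tau$ in group $r$ and $|t-\tau|\le V$, define
$$C_\tau(t)=\sum_{\tau-V<i\le t}\|\nu_i-\bar\mu_\tau\|^2+\sum_{t<i\le\tau+V}\|\nu_i-\bar\mu_{\tau+1}\|^2.$$
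A contributing candidate has smallest change $1+o(1)$, and its levels are within $o(1)$ of those of $\bar\mu$. For large $D$, its partners $t_\tau$ therefore satisfy
$$\sum_\tau C_\tau(t_\tau)\le\theta':=(1-\eta/2)\theta_{k_r}.$$
Let $t_\tau^*$ be the smallest minimizer of $C_\tau$, and put $\lambda=\theta'-\sum_\tau C_\tau(t^*_\tau)\ge0$. Every marked partner $t$ of $\tau$ satisfies
$$|t-\tau|<V,\qquad\nu_t=\nu_{t+1},\qquad C_\tau(t)-C_\tau(t^*_\tau)\le\lambda.\tag{8}$$

Fix $\tau$ and write $t^*=t^*_\tau$. The date $t^*$ is not marked. Otherwise (8) would make the increments $C_\tau(t^*)-C_\tau(t^*-1)$ and $C_\tau(t^*+1)-C_\tau(t^*)$ equal, whereas the first is negative and the second is nonnegative.

Suppose that $h\ge1$ marked partners lie to the right of $t^*$. Let the farthest be $t^*+u$, so that $u\ge h$. Put $f_i=\nu_i-\bar\mu_{\tau+1}$, and let $J\ge1$ be the size of the change at $\tau$. By (8),
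$$\lambda\ge uJ^2-2J\sum_{i=t^*+1}^{t^*+u}\|f_i\|.$$
So the average of these $u$ norms is at least $\frac12\{J-\lambda/(uJ)\}\ge\frac12(1-\lambda/h)$.

If $u\ge h+1$, the second sum in $C_\tau(t^*)$ is therefore at least $\phi_h(\lambda)$. If $u=h$, all the dates $t^*+1,\ldots,t^*+h$ are marked. Then $f_i$ is constant over the $h+1$ periods $t^*+1,\ldots,t^*+h+1$, all of which enter that sum, and the same bound holds. The argument on the left of $t^*$ is symmetric.

Let $h_1,\ldots,h_{2d_r}$ count the marked dates on all the sides. We have shown that
$$\theta_{k_r}>\theta'=\lambda+\sum_\tau C_\tau(t^*_\tau)\ge\lambda+\sum_l\phi_{h_l}(\lambda)\ge\psi_{d_r}\Big(\sum_lh_l\Big).$$
Hence $\sum_lh_l\le H_{d_r}(\theta_{k_r})$. With Step 2, there are at most $K$ marked dates, a contradiction. $\square$

**Proof of Theorem 3. Part (i).** Suppose $s<K$. Take $\nu$ from Lemma 5(i), and take $s+1$ dates in $\mathcal F(\nu;\boldsymbol\theta)$. With $P_\nu$-probability tending to one, the rule omits at least one of them. Along a subsequence, it therefore omits a fixed one with probability at least $1/(2s+2)$. That date is a change point of a candidate $\mu$, with $k$ change points say. Lemma 2 gives $\mathcal E_\mu\le\|\nu-\mu\|^2/\Delta(\mu)^2<\theta_k$, contrary to the guarantee.

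**Part (ii).** Let $\mu$ have $k\le M$ change points and spacing at least $D$. For large $N$, the rule contains $B(\mu)$ unless $\|\xi\|^2\ge(1-\eta)\theta_k\Delta(\mu)^2$. The guarantee follows from (5).

Under any $P_\nu$, we have $\|Y-\nu\|=o_p(N^{-1/4})$. With probability tending to one, every path used in $\hat L_{(1-\eta)\boldsymbol\theta}$ thus belongs to $\mathcal C(\nu;(1-\eta/2)\boldsymbol\theta)$, and $\hat B_{\hat m}=B(\nu)$. Lemma 5(ii), applied with $\eta/2$, bounds the number of spurious dates by $K$. $\square$

**Proof of Corollary 1.** The function $\phi_h(\lambda)$ is nondecreasing in $h$, so $\psi_d(n)$ is nondecreasing in $n$. If only $\theta_k$ is positive, then $K=H_k(\theta_k)$, and this is at most $s$ exactly when $\theta_k\le\psi_k(s+1)$.

Completing the square gives, for all $\alpha\ge0$ and $h\ge0$,
$$\phi_h(\lambda)\ge\alpha(h-\lambda)-\alpha^2h^2/(h+1).\tag{9}$$
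Let $d=1$ and $n\ge1$. If both $h_l$ are positive, (9) with $\alpha=1/2$ gives
$$\lambda+\sum_l\phi_{h_l}(\lambda)\ge\sum_l\Big\{\frac{h_l}4+\frac{h_l}{4(h_l+1)}\Big\}\ge\frac{n+1}4.$$
If only one is positive, (9) with $\alpha=(n+1)/(2n)\le1$ gives the same bound, and $\lambda=0$ attains it. So $\psi_1(n)=(n+1)/4$.

For general $d$, (9) with $\alpha=1/(2d)$ gives $\psi_d(n)\ge n(2d-1)/(4d^2)$. Taking every $h_l$ equal to $h=\lceil n/(2d)\rceil$, and $\lambda=h(1-1/d)$, gives
$$\psi_d(n)\le h\Big(1-\frac1{2d}\Big)+\frac1{2d}\le\frac{n(2d-1)}{4d^2}+1.$$
This proves part (i). It also shows that $H_d(\theta)=4d^2\theta/(2d-1)+O(d)$.

For $n\le2$, at most two of the $h_l$ are positive. Hence $\psi_d(1)=1/2$ and $\psi_d(2)=3/4$ for all $d$. So $K(3/4,\ldots,3/4)=1$, while $K\ge2$ if some $\theta_k>3/4$. This proves part (ii).

For part (iii), put $\omega_k=(2k-1)/(2k^2)$ and fix $\varepsilon>0$. Then $\theta_k=\varepsilon s\omega_k/2+O(1)$, and as $s\to\infty$,
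$$\frac{K(\boldsymbol\theta)}{\varepsilon s}\to\max\Big\{\sum_{j<r}d_j\omega_{k_j}+\frac{2d_r^2}{2d_r-1}\,\omega_{k_r}\Big\}.$$
The sequence $\omega_k$ is decreasing and $2d^2/(2d-1)\le d+1$. So the value of each chain is at most $\sum_{k\le k_r}\omega_k+\omega_{k_r}=\Lambda_{k_r}$, with equality when all $d_j=1$. Since $2\omega_{k+1}>\omega_k$, the sequence $\Lambda_k$ is increasing, and the maximum is $\Lambda_M$. The claim follows because $K$ is nondecreasing in $\varepsilon$. $\square$

**Proof of Theorem 4.** Let $\mathbf v_t$ stack the $v_{it}$, and put
$$\hat{\mathbf Q}_t=N^{-1}\mathbf Q^{-1/2}\mathbf X_t'\mathbf X_t\mathbf Q^{-1/2},\qquad\xi_t=(N\delta_N\sigma)^{-1}\mathbf Q^{-1/2}\mathbf X_t'\mathbf v_t.$$
Write the trial slopes as $\boldsymbol\gamma+\delta_N\sigma\mathbf Q^{-1/2}\nu_t$. Up to a positive factor and a term free of $L$, the OLS criterion is
$$\min_{B(\nu)\subseteq L}\sum_t\big\{(\nu_t-\mu_t)'\hat{\mathbf Q}_t(\nu_t-\mu_t)-2\xi_t'(\nu_t-\mu_t)\big\}.\tag{10}$$
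This is continuous in $(\xi,\hat{\mathbf Q})$ for positive definite $\hat{\mathbf Q}_t$. When all $\hat{\mathbf Q}_t=\mathbf I$, it equals $S(\mu+\tilde\xi,L)-\|\xi\|^2$, where $\tilde\xi$ is $\xi$ minus its time average.

We use the moderate deviation principle (Dembo and Zeitouni 1998, Theorem 3.7.1). It concerns i.i.d. centred vectors with identity covariance and a moment generating function that is finite near zero. Their sample mean divided by $\delta_N$ satisfies a large deviation principle with speed $N\delta_N^2$ and rate $\|\cdot\|^2/2$. By A2(iv), removing the time average eliminates $\mathbf G$, so this result applies to $\tilde\xi$ in the space of paths that sum to zero.

By Chernoff bounds, $\max_t\|\hat{\mathbf Q}_t-\mathbf I\|$ exceeds any fixed positive number with probability exponentially small in $N$. This is negligible at speed $N\delta_N^2$. The same bounds show that the rate of $P(\|\xi\|>A)$ at that speed tends to infinity with $A$. We may therefore restrict attention to $\|\xi\|\le A$ and to $\hat{\mathbf Q}_t$ arbitrarily close to $\mathbf I$.

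On this set, compactness and the continuity of (10) have two consequences. First, a miss forces $\|\tilde\xi\|^2$ to be at least the bound of Lemma 1, less an arbitrarily small amount. Second, for each $Y^*$ in the proof of Theorem 1, a miss occurs whenever $\tilde\xi$ lies in a small ball around the time-demeaned version of $Y^*-\mu$. The centre of that ball has norm at most $\|Y^*-\mu\|$. The large deviation upper and lower bounds now give the same inequalities as in Theorem 1. $\square$
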